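# Universally maximum flow with piecewise-linear transit times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *universally maximum flow* delivers as much as possible to the sink by every time $\theta\le T$ at once. For networks that change over time, the known polynomial algorithms require all transit times to be zero. We treat rational networks with piecewise-constant arc capacities and piecewise-linear transit times whose slopes exceed $-1$. Node storage may be unlimited or bounded by a piecewise-constant function, provided that every arc joining two nodes with bounded storage has zero transit time.

In this model, a flow that is maximum for one deadline, or for any given list of deadlines, can be computed in polynomial time. A universally maximum flow can be written out in time polynomial in the input size and the number of breakpoints of its arrival curve. Although this number can be exponential, the rate of the same flow on any arc at any moment can be computed in polynomial time.

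## 1 Introduction

Ford and Fulkerson [7] showed that one minimum cost flow computation determines how much flow can cross a network by a deadline, if each arc has a fixed capacity and a fixed transit time. In road and satellite networks, neither is fixed. Links open and close, and the time to traverse a link drifts. The usual model of such drift in the shortest path literature is a piecewise-linear transit time with slopes greater than $-1$, so that leaving later means arriving later.

Often there is no single deadline. A *universally maximum flow*, also called an earliest arrival flow, is maximum for all deadlines simultaneously. Such flows go back to Gale [8], and Wilkinson [18] and Minieka [12] construct them for networks with constant data. Fleischer [6] notes that no polynomial algorithm is known even in this case.

Two obstacles limit what such an algorithm could do. On the networks of Zadeh [19], the amount delivered has exponentially many breakpoints as a function of the deadline, so the flow cannot be written out quickly. Disser and Skutella [4] show that computing its average arrival time is NP-hard. Research has therefore turned to other guarantees. Hoppe and Tardos [10] give an approximation scheme. For several sources, Baumann and Skutella [1] give an algorithm polynomial in the input and output size, and Schlöter and Skutella [15] give one that uses polynomial space. All three assume constant capacities and transit times.

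Less is known when the network varies. Ogier [13] computes a universally maximum flow in polynomial time when arc and node capacities are piecewise constant and all transit times are zero. Fleischer [6] reduces his running time to that of one preflow-push computation in the time-expanded network. For a single deadline and unlimited storage, Hoppe and Tardos [11] handle piecewise-constant capacities and transit times by a reduction to a transshipment problem with constant data. Chawla and Sheridan [3] compute the optimal value faster when all transit times are equal, and survey the area. For general time-dependent data there are max flow-min cut theorems [14, 16] and pseudopolynomial algorithms in discrete time [16].

In this paper, capacities are piecewise constant and transit times are piecewise linear with slopes greater than $-1$. Storage may be bounded at any set of nodes, as long as the arcs within that set have zero transit time. The model thus contains both the model of Ogier and Fleischer and that of Hoppe and Tardos. Some restriction on storage is needed. Bläsius, Feilhauer, and Westenfelder [2] prove that, without storage, the problem for one deadline is NP-hard, even with constant transit times and a single change of capacity.

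Our main result, Theorem 2.1, has three parts.

- A flow that is maximum for each deadline in a given list can be computed in polynomial time. We know of no earlier polynomial algorithm for piecewise-linear transit times, even for the optimal value at one deadline.
- A universally maximum flow can be computed in time polynomial in the input size and the number of breakpoints of its arrival curve.
- The rate of this flow on a given arc at a given time can be computed in polynomial time. So the flow can be followed exactly without ever being written out. We have not found this stated before, even for constant data.

The algorithms use linear programming and the ellipsoid method. They do not improve the running time of [6] for zero transit times.

The proof moves a cut through the network from time $0$ to time $T$ and constructs flow in the region that it passes. Patching flows together along nested cuts is Ogier's idea [13], and the parametric view of these cuts is Fleischer's [6]. With transit times, the cuts no longer live in a small time-expanded network, so we obtain them from linear programs. The main new step, Lemma 2.4, fills the region between two such cuts with a flow that has few pieces.

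One pass yields a flow that may overdraw the storage at some nodes. It plays the role of the lexicographically maximum flows of [11]. As in [15], a certificate from submodular minimization tells us how to average several passes into a feasible flow. The amount stored at a node then turns out to be convex between that node's breakpoints, which lets us enforce node capacities.

### 1.1 The model

The network $\mathcal N$ has a set $V$ of $n$ nodes, a set $E$ of $m$ arcs, and a time bound $T$. Parallel arcs are allowed, but loops are not. No arc enters the source $s$ or leaves the sink $d$. The other nodes are *inner* nodes. All data are rational, and *size* means binary encoding length.

An arc with piecewise-constant capacity and piecewise-linear transit time is a bundle of parallel arcs, one for each piece. We may therefore give each arc $e$ one capacity $u_e>0$, an *entry window* $[a_e,b_e]$, and an *exit window* $[a'_e,b'_e]$. Both windows lie in $[0,T]$ and have positive length. For $0\le z\le1$, flow that enters at time $a_e+z(b_e-a_e)$ leaves at time $a'_e+z(b'_e-a'_e)$.

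This describes any linear piece of slope greater than $-1$, and it allows jumps between pieces. The transit time is zero when the two windows coincide. We never need transit times to be nonnegative, and we use this freedom in Section 2.4.

The *volume* of $e$ is $c_e:=u_e(b_e-a_e)$. Let $\varphi_e(t)$ and $\psi_e(t)$ be the fractions of the entry and exit windows that have elapsed by time $t$. The *breakpoints* $0=t_{v,0}<\dots<t_{v,k_v}=T$ of node $v$ are $0$, $T$, the ends of the entry windows of arcs leaving $v$, and the ends of the exit windows of arcs entering $v$.

A *flow* $x$ consists of measurable functions $x_e:[0,1]\to[0,1]$. It enters $e$ at rate $u_ex_e(\varphi_e(t))$ for $a_e\le t<b_e$. The excess at $v$ is

$$p_v(t):=\sum_{e\text{ into }v}c_e\int_0^{\psi_e(t)}x_e(z)\,dz-\sum_{e\text{ out of }v}c_e\int_0^{\varphi_e(t)}x_e(z)\,dz. \tag{1}$$

The nodes in a set $L$ of inner nodes have nonnegative, piecewise-constant storage capacities $u_v(t)$. A flow is *feasible* if $p_v\ge0$ at all inner nodes and $p_v\le u_v$ at all nodes of $L$. The *arrival curve* $\kappa(\theta)$ is the supremum of $p_d(\theta)$ over feasible flows. A feasible flow is *$\theta$-maximum* if $p_d(\theta)=\kappa(\theta)$, and *universally maximum* if this holds for all $\theta\in[0,T]$.

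A *cut* is a vector $\tau\in[0,T]^V$. As in [7], node $v$ is on the source side from time $\tau_v$ on. For $e=(v,w)$, put $A_e(\tau):=\varphi_e(\tau_v)$ and $B_e(\tau):=\psi_e(\tau_w)$. The value of the cut is

$$F(\tau):=\sum_{e\in E}c_e\,\big(B_e(\tau)-A_e(\tau)\big)^+ .$$

A flow *fits* $\tau$ if, for every $e$, $x_e(z)=1$ for almost all $z$ with $A_e(\tau)<z<B_e(\tau)$, and $x_e(z)=0$ for almost all $z$ with $B_e(\tau)<z<A_e(\tau)$.

**Lemma 1.1** *Every flow $x$ and cut $\tau$ satisfy $\sum_{v\in V}p_v(\tau_v)\le F(\tau)$, with equality if $x$ fits $\tau$.*

*Proof:* By (1), the left side is the sum of the signed integrals $c_e\int_{A_e(\tau)}^{B_e(\tau)}x_e$. ∎

A *cell* is a product of intervals $[t_{v,i},t_{v,i+1}]$, one for each node. On a cell, all $A_e$ and $B_e$ are affine, so $F$ is convex and can be minimized by linear programming. On the whole of $[0,T]^V$, $F$ need not be convex, but it is submodular:

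$$F(\tau\wedge\tau')+F(\tau\vee\tau')\le F(\tau)+F(\tau').$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The inequality holds because $(B-A)^+$ is submodular in $(A,B)$, and $\varphi_e$ and $\psi_e$ are nondecreasing.

To use both properties, we list the breakpoints of each inner node alternately with the intervals between them:

$$J_v(2i):=\{t_{v,i}\},\qquad J_v(2i+1):=[t_{v,i},t_{v,i+1}].$$

Let $Y$ be the product of the sets $\{0,\dots,2k_v\}$ over the inner nodes, and let $\bar y$ be its largest element. A *state* is a pair $\sigma=(y,\omega)\in Y\times[0,2T]$. Its *box* $Q(\sigma)$ consists of the cuts with

$$\tau_v\in J_v(y_v)\ \text{ for inner }v,\qquad \tau_d=\min(\omega,T),\qquad \tau_s=\max(\omega-T,0).$$

Thus $\omega$ first moves the sink from $0$ to $T$, and then the source. Each box lies in a cell. Define

$$g(\sigma):=\min_{\tau\in Q(\sigma)}F(\tau),\qquad \gamma(\omega):=\min_{y\in Y}g(y,\omega).$$

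Since $p_s(0)=0$, Lemma 1.1 gives

$$\kappa(\theta)\le\gamma(\theta)\qquad(0\le\theta\le T). \tag{2}$$

The next lemma is the analogue of the nesting of cuts in [6, 13]. The argument is that of Topkis [17].

**Lemma 1.2** *The function $g$ is submodular. On each box $Q(\sigma)$, $F$ has a least minimizer $\tau(\sigma)$, which is nondecreasing in $\sigma$. For each $\omega$, $g(\cdot,\omega)$ has a least minimizer $y(\omega)$, which is nondecreasing in $\omega$.*

*Proof:* Let $\tau$ and $\tau'$ minimize $F$ on $Q(\sigma)$ and $Q(\sigma')$. Both ends of each side of a box are nondecreasing in the corresponding coordinate of the state. Hence $\tau\wedge\tau'\in Q(\sigma\wedge\sigma')$ and $\tau\vee\tau'\in Q(\sigma\vee\sigma')$, and

$$g(\sigma\wedge\sigma')+g(\sigma\vee\sigma')\le F(\tau\wedge\tau')+F(\tau\vee\tau')\le g(\sigma)+g(\sigma').$$

If $\sigma\le\sigma'$, the outer expressions agree, so $\tau\wedge\tau'$ is a minimizer on $Q(\sigma)$. Taking $\sigma=\sigma'$ shows that the compact set of minimizers is closed under $\wedge$, and so has a least element. Taking $\sigma\le\sigma'$ then gives $\tau(\sigma)\le\tau(\sigma')$. The same argument, with $g$ in place of $F$, applies to $y(\omega)$. ∎

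## 2 The Algorithm

This section proves the following theorem.

**Theorem 2.1** *Let $\mathcal N$ be a network as in Section 1.1 in which every arc with both ends in $L$ has zero transit time. Then $\kappa$ is continuous and piecewise linear. Let $K$ be its number of pieces.*

*(a) Given a finite set $\Theta\subset[0,T]$ of rationals, a piecewise-constant flow that is $\theta$-maximum for all $\theta\in\Theta$ can be computed in time polynomial in the sizes of $\mathcal N$ and $\Theta$.*

*(b) A piecewise-constant universally maximum flow $x^*$ can be computed in time polynomial in $K$ and the size of $\mathcal N$.*

*(c) Given an arc $e$ and a rational time $t$, the rate at which $x^*$ enters $e$ at time $t$ can be computed in time polynomial in the sizes of $\mathcal N$ and $t$.*

*These flows leave no excess at inner nodes at time $T$.*

We assume $L=\emptyset$ until the last step of the proof.

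### 2.1 Parametric minimum cuts

For a rational state, $g(\sigma)$ and $\tau(\sigma)$ are found by linear programming. Identify $y\in Y$ with the set $\{(v,j):1\le j\le y_v\}$. These sets form a lattice family on a ground set of polynomial size, and a submodular function on such a family can be minimized in polynomial time [9, Section 10.3]. So we can compute $\gamma(\omega)$. We can also compute $y(\omega)$, since $y_v(\omega)$ is the least $j$ for which the restriction $y_v\le j$ does not raise the minimum.

Let $\Omega_0$ consist of the numbers $t_{d,i}$ and $T+t_{s,i}$. Between consecutive points of $\Omega_0$, $g(y,\cdot)$ is the value of a linear program in which $\omega$ occurs only on the right-hand side. By duality, it is there the maximum of finitely many affine functions with coefficients of polynomial size. In particular, $g(y,\cdot)$ and $\gamma$ are continuous and piecewise linear.

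Call a point of $[0,2T]$ *special* if it lies in $\Omega_0$, or if two distinct affine functions among all those just described agree at it. Special points are rationals with denominators at most $M$, for a computable $M$ of polynomial size. They are therefore at least $M^{-2}$ apart. Suppose $\omega^*$ is special and we can test in polynomial time whether a given rational is at most $\omega^*$. Then bisection and continued fractions find $\omega^*$ exactly in polynomial time [9, Section 5.1].

**Lemma 2.2** *In polynomial time one can find $0=\omega_0\le\dots\le\omega_q=2T$ and $0=y^0\le\dots\le y^{q+1}=\bar y$ such that*

*(i) $y^j$ minimizes $g(\cdot,\omega)$ for all $\omega\in[\omega_{j-1},\omega_j]$ and $1\le j\le q$;*

*(ii) $y^j$ and $y^{j+1}$ both minimize $g(\cdot,\omega_j)$ for $0\le j\le q$.*

*Proof:* By Lemma 1.2, $y(\omega)$ takes values $y^1,\dots,y^q$ on consecutive intervals, where $q\le1+\sum_v2k_v$. Let $\omega_{j-1}$ and $\omega_j$ be the ends of the $j$th interval. Continuity gives (i), and hence (ii) for $0<j<q$. The remaining cases follow from $g(0,0)=g(\bar y,2T)=0$ and $g\ge0$.

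Let $0<j<q$. Since $y^j$ is a minimizer at $\omega_j$, the interval on which $y(\omega)=y^{j+1}$ is $(\omega_j,\omega_{j+1}]$. The difference $g(y^j,\cdot)-g(y^{j+1},\cdot)$ is zero at $\omega_j$. It is positive on that interval, because $y^{j+1}$ is the least minimizer there. So $\omega_j$ is special. We find it with the test $y(\omega)\le y^j$, and then obtain $y^{j+1}=y(\omega_j+M^{-2})$. ∎

Let $\Omega_1:=\Omega_0\cup\{\omega_0,\dots,\omega_q\}$. Let $\Omega^*$ consist of $\Omega_1$ and the breakpoints of $\gamma$ in $[0,T]$. All points of $\Omega^*$ are special, but there may be exponentially many.

**Lemma 2.3** *Given a rational $\omega$, the nearest points of $\Omega^*$ on either side of it can be found in polynomial time.*

*Proof:* Between consecutive points of $\Omega_1$, $\gamma$ equals some $g(y^j,\cdot)$ and is convex. It is thus linear on a subinterval exactly when its value at the midpoint is the mean of its values at the ends. This test lets us bisect for the nearest breakpoint in either direction. ∎

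### 2.2 The flow between two cuts

A *step* is a move from one state to a larger one, of one of two kinds.

- It raises one coordinate $y_v$ by one. Its *driver* is $v$.
- It raises $\omega$ without passing over a point of $\Omega_0$. Its driver is $d$ if it lies in $[0,T]$, and $s$ otherwise.

The two boxes of a step lie in a common cell, and they differ only in the coordinate of the driver.

**Lemma 2.4** *Consider a step from $\sigma^0$ to $\sigma^1$ with driver $v^*$, and let $\tau^i:=\tau(\sigma^i)$. In polynomial time one can compute a piecewise-constant flow, not necessarily feasible, such that*

*(i) the flow fits $\tau^0$ and $\tau^1$;*

*(ii) $p_v$ is constant on $[\tau^0_v,\tau^1_v]$ for every $v\ne v^*$;*

*(iii) $p_{v^*}$ is convex on $[\tau^0_{v^*},\tau^1_{v^*}]$. On this interval it is nonincreasing if the step raises $y_{v^*}$ to an odd value, nondecreasing if the step raises $y_{v^*}$ to an even value, and linear if the step raises $\omega$ and $g$ is linear along the step.*

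*Proof:* Write $A^i_e:=A_e(\tau^i)$ and $B^i_e:=B_e(\tau^i)$. By Lemma 1.2, $A_e^0\le A_e^1$ and $B_e^0\le B_e^1$.

**Step 1: Multipliers.** For $\lambda\in[0,1]^E$, let $F_\lambda:=\sum_ec_e\lambda_e(B_e-A_e)$. This function is affine on the cell, and $F=\max_\lambda F_\lambda$. By linear programming duality, we can compute a vector $\lambda^i$ such that $\tau^i$ minimizes $F_{\lambda^i}$ on $Q(\sigma^i)$ and

$$\lambda^i_e=1\ \text{ if }B^i_e>A^i_e,\qquad\lambda^i_e=0\ \text{ if }B^i_e<A^i_e. \tag{3}$$

When coordinate $v$ alone moves from $\tau^0_v$ to $\tau^1_v$, $F_\lambda$ changes by

$$D_v(\lambda):=\sum_{e\text{ into }v}c_e\lambda_e(B^1_e-B^0_e)-\sum_{e\text{ out of }v}c_e\lambda_e(A^1_e-A^0_e).$$

For $v\ne v^*$, both boxes allow both values of this coordinate. Hence

$$D_v(\lambda^0)\ge0\ge D_v(\lambda^1)\qquad(v\ne v^*). \tag{4}$$

If $y_{v^*}$ is raised to an odd value, then $Q(\sigma^0)\subseteq Q(\sigma^1)$, so also $D_{v^*}(\lambda^1)\le0$. If it is raised to an even value, then $Q(\sigma^1)\subseteq Q(\sigma^0)$, so $D_{v^*}(\lambda^0)\ge0$.

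If the step raises $\omega$ and $g$ is linear along it, we choose the multipliers differently. By convexity, $(\tau^0+\tau^1)/2$ is optimal for the middle state, and each term $(B_e-A_e)^+$ is linear on the segment from $\tau^0$ to $\tau^1$. So if $B_e-A_e$ is nonzero at an end of the segment, it has the same sign at the midpoint. A multiplier $\lambda$ for the midpoint therefore satisfies (3) at both ends. Also $D_v(\lambda)=0$ for $v\neq v^*$, because coordinate $v$ can move from the midpoint to either $\tau^0_v$ or $\tau^1_v$ within the box. We take $\lambda^0=\lambda^1=\lambda$, and (3) and (4) again hold.

**Step 2: Jumps.** If $\lambda^0_e=\lambda^1_e$, let $x_e$ be this constant. Call the other arcs *active*. By (3),

$$\lambda^0_e<\lambda^1_e\ \Rightarrow\ B^0_e\le A^0_e\le A^1_e\le B^1_e,\qquad \lambda^0_e>\lambda^1_e\ \Rightarrow\ A^0_e\le B^0_e\le B^1_e\le A^1_e .$$

We call $[A^0_e,A^1_e]$ the range of the tail, and $[B^0_e,B^1_e]$ the range of the head. The *narrow end* of an active arc is its tail in the first case and its head in the second. The other end is the *wide end*. The narrow range lies inside the wide range. Let $\alpha_e\le\beta_e$ be their lengths.

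We will make $x_e$ a monotone step function that goes from $\lambda^0_e$ to $\lambda^1_e$ and has all its jumps in the narrow range. The interval between $A^0_e$ and $B^0_e$ lies to the left of this range, and the interval between $A^1_e$ and $B^1_e$ lies to its right. So (i) follows from (3), wherever we put the jumps.

For a *position* $\xi\in[0,1]$, let $P_v(\xi):=p_v(\tau^0_v+\xi(\tau^1_v-\tau^0_v))$. As $\xi$ goes from $0$ to $1$, the limits of integration in (1) move linearly through the ranges at $v$. Each point of a range of positive length thus has a position at $v$.

With $x=\lambda^0$, the slope of $P_v$ would be $D_v(\lambda^0)$. A jump of absolute height $h$ in $x_e$ has two effects, whichever its direction:

- at the narrow end, it lowers the slope by $c_e\alpha_eh$ from its position there onward;
- at the wide end, it raises the slope by $c_e\beta_eh$ from its position there onward.

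We say that the jump *takes* the first amount and *delivers* the second. It delivers at least as much as it takes. If $\alpha_e>0$, a jump that takes at position $\xi$ delivers at position $f_e(\xi)$, where $f_e$ is an affine map of $[0,1]$ into itself.

Give each $v\ne v^*$ two initial *stocks*: $D_v(\lambda^0)$ at position $0$, and $-D_v(\lambda^1)$ at position $1$. These are nonnegative by (4). The driver has no initial stock. It suffices to place the jumps so that

(∗) at each position of each node, the initial stock plus the amount delivered is at least the amount taken, with equality at all nodes other than $v^*$.

Indeed, for $v\neq v^*$ the slope of $P_v$ is then zero on $(0,1)$, which is (ii). The slope of $P_{v^*}$ is nondecreasing and lies between $D_{v^*}(\lambda^0)$ and $D_{v^*}(\lambda^1)$. With Step 1, this gives (iii).

**Step 3: Placing the jumps.** Each active arc has a total height $|\lambda^1_e-\lambda^0_e|$ to spend. Spending all heights changes the slope at $v$ by $D_v(\lambda^1)-D_v(\lambda^0)$ in total. Hence every $v\ne v^*$ is *balanced*: its stock, plus what the unspent heights will deliver to it, equals what they will take from it. We now argue as in the decomposition of a generalized flow, while keeping track of positions. Every amount taken or delivered is charged or credited to the stock at its position, so balance is preserved.

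An active arc with $\alpha_e=0$ makes its whole jump at the single point of its narrow range. It takes nothing, and whatever it delivers becomes a new stock. Let $H$ be the graph of the other active arcs, each directed from its narrow end to its wide end. An arc leaves $H$ when its height is spent. To *ship* along a path of $H$ is to place one jump on each of its arcs, so that each jump after the first takes exactly what the previous one delivers, at the same position.

While $H$ has a directed cycle, choose a simple one and a node $w$ on it. The composition of the maps $f_e$ around the cycle sends $[0,1]$ into itself, so it has a fixed point $\xi$. Ship around the cycle from position $\xi$ at $w$, using the largest amount that the unspent heights allow. At least the amount taken returns to $w$, at the same position. The surplus becomes a new stock.

Now $H$ is acyclic. Suppose some $v\ne v^*$ has a positive stock. By balance, an arc of $H$ leaves $v$. Likewise, an arc leaves every node other than $v^*$ that an arc enters. So $H$ has a path from $v$ to $v^*$. Ship from the stock along this path until the stock or an arc is used up, and credit the delivery to $v^*$. Repeat until only $v^*$ has stock.

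At this point $H$ has no arcs. Otherwise it would have a node with only outgoing arcs and a node with only incoming arcs. One of these is not $v^*$, and it would be unbalanced. So all heights are spent. No stock is negative, and so (∗) holds.

It remains to bound the work. At most $2n+m$ stocks ever exist outside $v^*$, and each shipment uses up one of them or an arc. There are thus $O(n+m)$ shipments. Every position has polynomial size, since it is the image under at most $n$ maps $f_e$ of one of the following: $0$, $1$, the delivery position of an arc with $\alpha_e=0$, or the fixed point of a simple cycle. (If the composition around a cycle is the identity, we use $\xi=0$.)

Each shipment uses up an arc or stock that no later shipment touches. The equations expressing this form a nonsingular triangular system for the amounts shipped, with coefficients of polynomial size. By Cramer's rule, the amounts have polynomial size too. ∎

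We fix a deterministic implementation of this lemma, so that each step has one well-defined flow. Step functions are taken to be right-continuous.

### 2.3 Sweeping the network

A *sweep* is a sequence of steps through states $(0,0)=\sigma^0,\sigma^1,\dots,\sigma^r=(\bar y,2T)$. Its cuts $\tau^i:=\tau(\sigma^i)$ are nondecreasing, and they run from the all-zero vector to the all-$T$ vector. So $A^i_e:=A_e(\tau^i)$ and $B^i_e:=B_e(\tau^i)$ both rise from $0$ to $1$. Let $x^i$ be the flow of the $i$th step. The *flow of the sweep* is defined by

$$x_e(z):=x^i_e(z)\qquad\text{for }A^{i-1}_e\le z<A^i_e. \tag{5}$$

This definition uses the ranges at the tail of each arc. The next lemma shows that the ranges at the head give the same flow.

**Lemma 2.5** *The flow $x$ of a sweep satisfies $x_e=x^j_e$ almost everywhere on $[B^{j-1}_e,B^j_e]$, for all $e$ and $j$. It fits every cut of the sweep.*

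*Proof:* We omit the subscript $e$. Almost every $z$ satisfies $A^{i-1}<z<A^i$ and $B^{j-1}<z<B^j$ for some $i$ and $j$. If $i=j$, the first claim holds by (5).

If $i<j$, then $B^i\le B^{j-1}<z<A^i\le A^{j-1}$. Since $x^i$ fits $\tau^i$ and $x^j$ fits $\tau^{j-1}$, we get $x^i(z)=x^j(z)=0$.

If $i>j$, then $A^j\le A^{i-1}<z<B^j\le B^{i-1}$. Since $x^j$ fits $\tau^j$ and $x^i$ fits $\tau^{i-1}$, we get $x^i(z)=x^j(z)=1$.

This proves the first claim. For the second, $A^h<z<B^h$ forces $j\le h<i$, and so $x(z)=1$. Similarly, $B^h<z<A^h$ forces $i\le h<j$, and so $x(z)=0$. ∎

Let $\Delta_{v,j}$ be the change in $g$ in the step that raises $y_v$ to $j$. Put $S_{v,j}:=\Delta_{v,1}+\dots+\Delta_{v,j}$.

**Lemma 2.6** *The flow of a sweep has the following properties.*

*(i) For each inner node $v$, $p_v$ is convex on $[t_{v,i},t_{v,i+1}]$, and its minimum there is $S_{v,2i+1}$. Also $p_v(T)=S_{v,2k_v}$.*

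*(ii) If a step raises $\omega$ from $\theta$ to $\theta'\le T$, then $p_d(\theta')-p_d(\theta)$ is the change in $g$. If $g$ is linear along the step, then $p_d$ is linear on $[\theta,\theta']$.*

*Proof:* By (1), (5), and Lemma 2.5, the excesses of $x$ and of $x^h$ at any node $v$ differ by a constant on $[\tau^{h-1}_v,\tau^h_v]$. So parts (ii) and (iii) of Lemma 2.4 hold for $x$ in every step. By Lemmas 1.1 and 2.5, $\sum_vp_v(\tau^h_v)=g(\sigma^h)$ for all $h$. Only the driver's term can change in a step, so it changes by exactly as much as $g$. This proves (ii) and the formula for $p_v(T)$.

Now consider the steps from the one that raises $y_v$ to $2i+1$ through the one that raises it to $2i+2$. During these steps, $\tau_v$ moves from $t_{v,i}$ to $t_{v,i+1}$. The excess $p_v$ is convex and nonincreasing in the first step. It then stays at $S_{v,2i+1}$ until the last step, in which it is convex and nondecreasing. It is therefore convex on the whole interval. ∎

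The flow of a sweep is infeasible if some $S_{v,2i+1}$ is negative. We repair this by averaging over the order in which coordinates are raised. A *chain* from $y$ to $y'\ge y$ is a sequence of steps from $(y,\omega)$ to $(y',\omega)$. The next lemma is the lattice form of Edmonds' min-max theorem for submodular functions [5]. We include a proof.

**Lemma 2.7** *Suppose $y\le y'$ both minimize $g(\cdot,\omega)$. In polynomial time one can find a probability distribution on polynomially many chains from $y$ to $y'$ such that*

$$\mathbb E\,[\Delta_{v,y_v+1}+\dots+\Delta_{v,j}]\ge0\qquad\text{for all }v\text{ and }y_v<j\le y'_v,$$

*with equality when $j=y'_v$.*

*Proof:* Let $U:=\{(v,j):y_v<j\le y'_v\}$, and let $R$ be the polytope of vectors in $[0,1]^U$ that are nonincreasing in $j$ for each $v$. For $\hat y\in Y$ with $y\le\hat y\le y'$, let $\chi(\hat y)\in R$ be the indicator vector of the pairs with $j\le\hat y_v$. Put $G(\hat y):=g(\hat y,\omega)-\gamma(\omega)\ge0$.

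A chain $\pi$ has a vector of changes $\Delta^\pi\in\mathbb Q^U$. We claim that $\Delta^\pi\cdot\chi(\hat y)\le G(\hat y)$, with equality when $\hat y$ is on $\pi$. To see this, replace each point of $\pi$ by its minimum with $\hat y$. The result is a chain from $y$ to $\hat y$. By submodularity, each of its steps changes $g$ by at least as much as the corresponding step of $\pi$.

Sorting the coordinates of any $\eta\in R$ expresses $\eta$ as a convex combination of vectors $\chi(\hat y)$ along a single chain. By the claim, that chain maximizes $\Delta^\pi\cdot\eta$, and the maximum is nonnegative. Hence the linear program

$$\min\{\zeta:\ \eta\in R,\ \ \zeta\ge\Delta^\pi\cdot\eta\text{ for all }\pi\}$$

has value $0$, and its constraints can be separated in polynomial time. For such a program, the ellipsoid method finds in polynomial time an optimal dual solution that uses only constraints returned by the separation routine [9, Section 6.5].

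This solution gives a convex combination $\bar\Delta$ of polynomially many $\Delta^\pi$ with $\bar\Delta\cdot\eta\ge0$ on $R$. Choosing $\eta$ to be an indicator vector supported on one node gives the stated inequalities. Their left sides for $j=y'_v$ add up to $G(y')=0$, so each of these is zero. ∎

**Lemma 2.8** *Let $\Omega$ be a finite set of rationals with $\Omega_1\subseteq\Omega\subset[0,2T]$. In time polynomial in the sizes of $\mathcal N$ and $\Omega$, one can compute a feasible piecewise-constant flow $x^\Omega$ such that*

*(i) for each inner node $v$, $p_v(T)=0$ and $p_v$ is convex between consecutive breakpoints of $v$;*

*(ii) $p_d=\gamma$ at all points of $\Omega\cap[0,T]$, and on every interval between consecutive such points on which $\gamma$ is linear.*

*Proof:* Take the points $\omega_j$ and $y^j$ of Lemma 2.2, and build a random sweep as follows. For $j=0,\dots,q$, follow a chain from $y^j$ to $y^{j+1}$ at $\omega_j$, drawn according to Lemma 2.7. Then, if $j<q$, raise $\omega$ to $\omega_{j+1}$, stopping at each point of $\Omega$.

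To keep the number of sweeps small, represent each of the $q+1$ distributions by a partition of $[0,1]$ into intervals, and select all chains with the same uniform random number. Only polynomially many sweeps occur. Let $x^\Omega$ be the average of their flows, weighted by their probabilities.

Excesses are linear in the flow. Adding the relations of Lemma 2.7 over the chains gives $\mathbb E\,S_{v,j}\ge0$ for all $j$, and $\mathbb E\,S_{v,2k_v}=0$. By Lemma 2.6(i), $x^\Omega$ is feasible and satisfies (i).

Whenever $\omega$ is raised, $g=\gamma$ by Lemma 2.2(i). Since $p_d(0)=\gamma(0)=0$, Lemma 2.6(ii) gives (ii) for each sweep, and hence for the average. ∎

### 2.4 Computing the universally maximum flow

*Proof of Theorem 2.1:*

**Step 1: Parts (a) and (b) when $L=\emptyset$.** Let $x^*:=x^{\Omega^*}$. By Lemma 2.8, this flow is feasible and has $p_d=\gamma$ on all of $[0,T]$. By (2), it is universally maximum and $\kappa=\gamma$ on $[0,T]$. Thus $|\Omega^*|\le|\Omega_1|+K$, and Lemma 2.3 lists $\Omega^*$ in polynomial time per point. This proves (b). For (a), apply Lemma 2.8 to $\Omega_1\cup\Theta$.

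**Step 2: Part (c) when $L=\emptyset$.** We must evaluate $x^*_e(z)$ at a rational $z\in[0,1)$. The chains and weights in Lemma 2.8 do not depend on $\Omega$, and we compute them in polynomial time. It is therefore enough to treat one sweep. By (5), we need only find the step with $A^{i-1}_e\le z<A^i_e$ and apply Lemma 2.4 to it.

The sweep consists of polynomially many steps that raise $y$ and polynomially many *runs*. A run raises $\omega$ from one point of $\Omega_1$ to the next, possibly in exponentially many steps. Evaluate $A_e(\tau(\sigma))$ at the ends of the former steps and of the runs. This identifies either the desired step or a run that contains it.

Within a run, $y$ is fixed, and $a(\omega):=A_e(\tau(y,\omega))$ is nondecreasing by Lemma 1.2. Bisection finds $\omega'<\omega''$ with

$$a(\omega')\le z<a(\omega''),\qquad \omega''-\omega'<M^{-2}.$$

By monotonicity, the desired step starts before $\omega''$ and ends after $\omega'$. At most one point of $\Omega^*$ lies in $[\omega',\omega'']$, so there are at most two candidates. We find their ends by Lemma 2.3 and test each. The ends are special points and have polynomial size, so Lemma 2.4 then runs in polynomial time.

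**Step 3: Node capacities.** Let $0=t_0<\dots<t_k=T$ be all breakpoints of the nodes in $L$ and of their storage capacities. We construct a network $\mathcal N'$ of polynomial size with unlimited storage. Its time range is $[-1,T+1]$, so Steps 1 and 2 apply to it after a shift of the clock.

Replace each $v\in L$ by copies $v_1,\dots,v_k$. Split each arc at $v$ into parallel arcs whose windows at $v$ are single intervals $[t_{i-1},t_i]$, and attach each of them to the corresponding copy $v_i$. If both ends of an arc are in $L$, its transit time is zero, so both ends ask for the same splitting. This is the only use of the hypothesis on $L$.

For $1\le i<k$, add a holdover arc from $v_i$ to $v_{i+1}$ with entry window $[T,T+1]$ and exit window $[-1,0]$. Its volume is the smallest of the values of $u_v$ just before, at, and just after $t_i$. Omit the arc if this is zero. Note that $v_i$ has no breakpoint strictly between $t_{i-1}$ and $t_i$.

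A feasible flow in $\mathcal N$ gives a feasible flow in $\mathcal N'$ with the same arrivals: send the amount $p_v(t_i)$ through the $i$th holdover arc of $v$. This amount is at most the volume because $p_v$ is continuous.

Conversely, take a flow in $\mathcal N'$ produced by Lemma 2.8, and read it as a flow in $\mathcal N$ by ignoring the holdover arcs. Each copy ends with zero excess, so the holdover arc leaving $v_i$ carries exactly $p_{v_i}(t_i)$. By induction on $i$, $p_v=p_{v_i}$ on $[t_{i-1},t_i]$. Hence $p_v\ge0$ and $p_v(0)=p_v(T)=0$, and each other value $p_v(t_i)$ is at most the volume of the $i$th holdover arc.

By Lemma 2.8(i), $p_v$ is convex on $[t_{i-1},t_i]$, so it is bounded there by its values at the ends. Thus $p_v\le u_v$ at all times, and the flow is feasible in $\mathcal N$.

It follows that the two networks have the same arrival curve on $[0,T]$. The curve of $\mathcal N'$ is constant on $[-1,0]$ and on $[T,T+1]$, so it has at most $K+2$ pieces. All three parts of the theorem now transfer from $\mathcal N'$ to $\mathcal N$. ∎

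The theorem also covers the universally quickest transshipment problem, in which several sources with finite supplies and unlimited storage serve one sink. Start the clock at $-1$, and join a new source to each given source by an arc whose windows are both $[-1,0]$ and whose volume is the supply.

Finally, the same construction extends the approximation guarantee of Hoppe and Tardos [10] to time-varying networks.

**Corollary 2.9** *Under the hypothesis of Theorem 2.1, for $0<\epsilon<1$, a feasible piecewise-constant flow with $p_d(\theta)\ge(1-\epsilon)\kappa(\theta)$ for all $\theta\in[0,T]$ can be computed in time polynomial in $1/\epsilon$ and the size of $\mathcal N$.*

*Proof:* By Step 3 we may assume $L=\emptyset$. We may also assume $\kappa(T)>0$. Let $[\theta_0,\theta_1]$ be the first interval between consecutive points of $\Omega^*$ on which $\kappa$ is not identically zero. All points of $\Omega^*$ before $\theta_0$ lie in $\Omega_1$, so Lemma 2.3 finds this interval in polynomial time. The value $\kappa(\theta_1)$ is a positive rational of polynomial size.

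Suppose $\theta_j<T$ has been chosen, with $j\ge1$. If $\kappa(T)\le(1+\epsilon)\kappa(\theta_j)$, put $\theta_{j+1}:=T$. Otherwise bisect $[0,T]$ to find $\theta_{j+1}$ with

$$(1+\epsilon/2)\,\kappa(\theta_j)\le\kappa(\theta_{j+1})\le(1+\epsilon)\,\kappa(\theta_j).$$

Each search takes polynomial time, since $\kappa$ is nondecreasing and its slopes have polynomial size. The number of points is polynomial in $1/\epsilon$ and the size of $\mathcal N$.

Apply Lemma 2.8 to $\Omega_1$ together with these points. The resulting flow has $p_d=\kappa$ on $[0,\theta_1]$. For $j\ge1$ and $\theta\in[\theta_j,\theta_{j+1}]$, it has $p_d(\theta)\ge\kappa(\theta_j)\ge\kappa(\theta)/(1+\epsilon)\ge(1-\epsilon)\kappa(\theta)$. ∎
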